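# When European Bond Options Determine American Ones in the One-Factor Heath-Jarrow-Morton Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the price of an American Put on a Zero Coupon Bond, computed in a one-factor Heath-Jarrow-Morton (HJM) model, is forced by European prices. We call the model *rigid* if it is the only arbitrage-free bond market that reproduces its European Puts on coupon bonds, for all expiries up to the horizon and all strikes, coupons and maturities. Competing markets may have jumps, any number of factors and any filtration.

We prove rigidity for deterministic volatilities that are either quasi-exponential or not uniformly analytic in the time to maturity. We also prove it for every bounded Lipschitz state-dependent volatility with two bounded derivatives in maturity, once an arbitrarily small deterministic nowhere Lipschitz term is added. In these cases all calibrated markets give the same American prices. The main tool is a uniqueness theorem for an infinite dimensional Dupire equation. Finally we construct a one-factor model, smooth in maturity, in which European prices do not determine the American Put.

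**MSC2020 Classification:** 91G30, 91G20, 60G40, 60G44, 60H15.

**Key words:** American Put options on a Bond, HJM model, Musiela's parametrization, model risk, martingales with given marginals, Dupire's equation.

## 1 Introduction

Exotic derivatives are priced in two steps. A model is fitted to liquid European options, and the contract is then valued inside that model. The outcome is reliable only to the extent that it does not depend on which fitting model was chosen.

For American options on a stock this dependence is real. European prices give the marginal laws of the underlying [5], and these select one local volatility diffusion [9], [13]. However, many other martingales share those marginals, even for Brownian motion and geometric Brownian motion (cf. [2], [14], [16]). Calibrated models can therefore disagree on American prices, and D. Hobson and A. Neuberger [17] study the highest price compatible with given European quotes.

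Here we consider the same question for the American Put, with strike $K$ and maturity $T$, on the Zero Coupon Bond $B(t,T)$. In the model of D. Heath, R. Jarrow and A. Morton [15], with the parametrization of M. Musiela [21], the state is the forward rate curve $r_t(\cdot)$. The price under the risk-neutral measure $\mathbb P$ is
$$V=\sup_{\tau\le T}\mathbb E^{\mathbb P}\Big\{e^{-\int_0^\tau r_u(0)du}\,[K-B(\tau,T)]^+\Big\}.\tag{1.1}$$
M.B. Chiarolla and T. De Angelis [6] showed that the price function solves an infinite dimensional variational inequality, and they found an optimal exercise time. For later regularity results on stopping problems in Hilbert spaces cf. [4], [10]. All these works take the dynamics as given.

Whether market prices identify the dynamics has long been debated for interest rates. For Bermudan swaptions, [19] and [1] reached opposite numerical conclusions on the cost of using a calibrated one-factor model. It is also known that bond prices need not reveal volatility [7]. We are not aware of an earlier theorem identifying an infinite dimensional HJM model, among all arbitrage-free markets, from European prices.

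We prove such a theorem. Suppose that an arbitrage-free bond market matches all European Puts on coupon bonds of a one-factor HJM model with volatility $\sigma$. We show that the market *is* that model, driven by a Brownian motion of the market's own filtration, in each of the following cases (cf. Assumption 2.2 and Theorem 6.1).

- The volatility is deterministic and not uniformly analytic. This covers every nonzero piecewise linear or compactly supported volatility.
- The volatility is deterministic and quasi-exponential. These are the Gaussian models with a finite dimensional realization [3], such as the Hull-White model.
- The volatility is $\sigma_0+\sigma_1(r_t)$, where $\sigma_0$ is deterministic and nowhere Lipschitz, and $\sigma_1$ is bounded, Lipschitz, and has two bounded derivatives in maturity.

In these cases (1.1) is the only American price consistent with the European ones. Some hypothesis is needed, since Theorem 6.3 gives a counterexample with $\sigma_0=0$. Deterministic volatilities that are uniformly analytic but not quasi-exponential remain open.

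In the first and third cases the proof relies on the infinite dimensional character of the model. We construct spreads of bonds whose value at a given date tends to zero while their volatility does not. Options on these spreads force every calibrated market to move in the direction prescribed by the model. A second argument fixes the speed of that motion. The limiting volatilities are analogous to the "gradients of zero" for singular measures [22], and the second argument is related to Fourier estimation of quadratic variation [20].

The paper is organized as follows. Section 2 describes the model. Section 3 introduces calibrated markets and derives a Dupire equation for them. Section 4 gives a uniqueness criterion for that equation. In Section 5 we verify the criterion and identify the driving noise. Section 6 contains the main results. The quasi-exponential case and the counterexample are treated in the Appendix.

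## 2 The interest rate model

Let $w:\mathbb R_+\to[1,\infty)$ be a nondecreasing $C^1$ function with $w^{-1/3}\in L^1(\mathbb R_+)$. As in [11], $\mathcal H_w$ is the Hilbert space of absolutely continuous $g$ with $\|g\|_w^2=g(0)^2+\int_0^\infty (g')^2w\,dx<\infty$, and $\mathcal H_w^0=\{g\in\mathcal H_w: g(\infty)=0\}$. The letter $C$ denotes constants that may change from line to line. The Cauchy-Schwarz inequality and the monotonicity of $w$ give
$$|g(x)|\le C\|g\|_w\,w(x)^{-1/3},\qquad g\in\mathcal H_w^0.\tag{2.1}$$

**Assumption 2.1.** The map $\sigma:\mathcal H_w\to\mathcal H_w^0$ is bounded and Lipschitz.

This assumption is in force throughout. Fix $T>0$ and an initial curve $h\in\mathcal H_w$. We work under the $T$-forward measure $\mathbb Q$, with expectation $\mathbb E$ and real Brownian motion $W$. The forward curve is the unique solution of
$$r_t=S(t)h+\int_0^tS(t-u)F_u(r_u)\,du+\int_0^tS(t-u)\sigma(r_u)\,dW_u,\tag{2.2}$$
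where $S$ is the semigroup of left shifts and $F_u(g)(x)=\sigma(g)(x)\int_{T-u}^x\sigma(g)(v)dv$ (cf. [11], Chapter 5, and [8], Theorem 7.4). Bond prices are $B(t,s)=\exp(-\int_0^{s-t}r_t(x)dx)$, and (1.1) becomes
$$V=B(0,T)\sup_{\tau\le T}\mathbb E\{[K/B(\tau,T)-1]^+\}.$$

For $t\le s\wedge T$ and $g\in\mathcal H_w$ set
$$M(t,s,g)=\frac{B(0,T)}{B(0,s)}\exp\int_{s-t}^{T-t}g(x)dx,\qquad\Gamma(t,s,g)=\int_{s-t}^{T-t}\sigma(g)(x)dx,\qquad U=M\Gamma.\tag{2.3}$$
We write $M_t(s),\Gamma_t(s),U_t(s)$ for the values at $g=r_t$. Thus $M_t(s)$ is the normalized ratio $B(t,s)/B(t,T)$, and
$$dM_t(s)=M_t(s)\Gamma_t(s)\,dW_t,\qquad M_0(s)=1,\qquad M_t(T)=1.\tag{2.4}$$
By (2.1), $\Gamma$ is bounded, is Lipschitz in $s$, and converges as $s\to\infty$, all uniformly in $(t,g)$. Hence (2.4) also defines $M_t(\infty)>0$. For $s,\bar s\in[t,\infty]$, Gronwall's lemma gives
$$\|M_t(s)-M_t(\bar s)\|_2+\|U_t(s)-U_t(\bar s)\|_2\le C\sup_{u\le t,\,g}|\Gamma(u,s,g)-\Gamma(u,\bar s,g)|.\tag{2.5}$$

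Let $\mathcal S$ be the set of positive rationals and $\mathcal S_t=\mathcal S\cap(t,\infty)$. Given $t$ and $y\in\mathbb R^{\mathcal S}$, at most one $g\in\mathcal H_w$ satisfies $M(t,s,g)=y(s)$ for all $s\in\mathcal S_t$. If it exists, we call $(t,y)$ *admissible* and write $g=\rho(t,y)$. Otherwise we set $\rho(t,y)=0$. By the Lusin-Souslin theorem, the admissible set and $\rho$ are Borel.

Define $U(t,y)\in\mathbb R^{\mathcal S}$ by $U(t,y)(s)=U(t,s,\rho(t,y))$ if $(t,y)$ is admissible and $s\in\mathcal S_t$, and by zero otherwise.

**Assumption 2.2.** One of the following holds.

**(NA)** $\sigma$ is deterministic, that is, a fixed element of $\mathcal H_w^0$, and it is not uniformly analytic. Here *uniformly analytic* means smooth, with $\sup_{x>0}|\sigma^{(j)}(x)|\le C^{j+1}j!$ for some $C$ and all $j$.

**(QE)** $\sigma\ne0$ is deterministic and quasi-exponential, that is, its translates span a finite dimensional space.

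**(SD)** $\sigma(g)=\sigma_0+\sigma_1(g)$, where $\sigma_0\in\mathcal H_w^0$ is Lipschitz on no open interval, and $x\mapsto\sigma_1(g)(x)$ is $C^2$ with first and second derivatives bounded uniformly in $(g,x)$.

**Remark 2.3.** The functions $\sigma_0$ allowed in (SD) form a dense $G_\delta$ subset of $\mathcal H_w^0$. Indeed, the functions with Lipschitz constant at most $n$ on a given rational interval form a closed set. Its interior is empty, as one sees by adding a small cusp $|x-x_0|^{3/4}$, cut off away from $x_0$.

## 3 Calibrated markets and a Dupire equation

**Definition 3.1.** A *market* is a filtered probability space $(\Omega',\mathcal F',(\mathcal F'_t),\mathbb Q')$ satisfying the usual conditions, together with strictly positive adapted càdlàg processes $B'(t,s)$, $t\le s\wedge T$, one for each $s\ge0$. We require that $B'(0,s)=B(0,s)$, that $B'(s,s)=1$ for $s\le T$, and that each $B'(\cdot,s)/B'(\cdot,T)$ be a local martingale. A payoff $X$ at a stopping time $\tau\le T$ has price $B(0,T)\,\mathbb E'\{X/B'(\tau,T)\}$.

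The market is *calibrated* if
$$\mathbb E'\bigg\{\frac{[K-\sum_ic_iB'(t,s_i)]^+}{B'(t,T)}\bigg\}=\mathbb E\bigg\{\frac{[K-\sum_ic_iB(t,s_i)]^+}{B(t,T)}\bigg\}\tag{3.1}$$
for all $t\le T$, all $K\ge0$, and all finite families $c_i\ge0$, $s_i\ge t$.

The market is a *copy* of the model if its bond prices are those of the solution of (2.2) driven by an $(\mathcal F'_t)$-Brownian motion. The model is *rigid* if every calibrated market is a copy.

From now on we fix a calibrated market. Set
$$M'_t(s)=\frac{B'(t,s)\,B(0,T)}{B'(t,T)\,B(0,s)},$$
and keep this process constant after time $s$. Write $M'_t=(M'_t(s))_{s\in\mathcal S}$ and $r'_t=\rho(t,M'_t)$.

**Lemma 3.2.** *For each $t$, the families $(M'_t(s))_{s\ge t}$ and $(M_t(s))_{s\ge t}$ have the same finite dimensional distributions. Each $M'(s)$ is a square-integrable martingale.*

*Proof.* Taking all $c_i=0$ shows that the weighted measures $\mathbb Q'/B'(t,T)$ and $\mathbb Q/B(t,T)$ have the same finite mass. Differentiating (3.1) in $K$ shows that each coupon bond has the same law under the two measures. Hence the joint Laplace transforms of bond prices agree. Including $T$ among the $s_i$ allows us to remove the weight. Finally, a positive local martingale with constant expectation is a martingale. ∎

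In particular $M'_t(s)=M(t,s,r'_t)$ a.s., for each $t\le s\wedge T$.

**Lemma 3.3.** *Suppose that there is an $(\mathcal F'_t)$-Brownian motion $W'$ such that $dM'_t(s)=M'_t(s)\Gamma(t,s,r'_t)dW'_t$ on $[0,s\wedge T]$, for all $s$. Then the market is a copy.*

*Proof.* Let $\tilde r_t$ be the right-hand side of (2.2) computed with $r'$ and $W'$. Applying the continuous linear functional $g\mapsto\int_{s-t}^{T-t}g$ gives
$$\log M(t,s,\tilde r_t)=\int_0^t\Gamma(u,s,r'_u)dW'_u-\frac12\int_0^t\Gamma(u,s,r'_u)^2du=\log M'_t(s).$$
Thus $\tilde r_t=r'_t$ a.s. for each $t$, so $\tilde r$ solves (2.2). The choice $s=t$ identifies $B'(t,T)$, and then all $B'(t,s)$, at each fixed time. Right-continuity completes the proof. ∎

We now encode the infinitesimal moves of the market in one measure. Choose $p_s>0$ with $\sum_{s\in\mathcal S}p_s=1$. Let $M'^c(s)$ denote the continuous martingale part of $M'(s)$, and set
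$$J_t=\sum_sp_s\langle M'^c(s)\rangle_t,\qquad d\langle M'^c(s),M'^c(\bar s)\rangle_t=\mathbf a_t(s,\bar s)\,dJ_t.$$
Here $\mathbf a$ is predictable and positive semidefinite, and $\sum_s p_s\mathbf a_t(s,s)=1$. Let $\mathcal G_{\mathbf a}$ be the centered Gaussian law on $\mathbb R^{\mathcal S}$ with covariance $\mathbf a$. Define two measures in the variables $(t,y,\xi)$ by
$$\Pi^c(f)=\mathbb E'\int_0^T\!\!\int f(t,M'_t,\xi)\,\mathcal G_{\mathbf a_t}(d\xi)\,dJ_t,\qquad\Lambda(f)=\mathbb E'\sum_{t:\,\Delta M'_t\ne0}f(t,M'_{t-},\Delta M'_t).$$

The function $t\mapsto\mathbb E'\{M'_t(s)^2\}$ is Lipschitz, uniformly in $s$. Hence the time marginals of $\Pi^c$ and of $(\sum_sp_s\xi(s)^2)\Lambda$ are bounded by $C\,dt$, and we may disintegrate $\Pi^c=dt\,\Pi^c_t$ and $\Lambda=dt\,\Lambda_t$. Put
$$\Pi_t(f)=\Pi^c_t(f)+\int\!\!\int_0^12(1-\vartheta)f(y+\vartheta\xi,\xi)\,d\vartheta\,\Lambda_t(dy,d\xi).\tag{3.2}$$
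For a.e. $t$, we have $\xi(s)=0$ for all $s\le t$, $\Pi_t$-a.e.

**Proposition 3.4.** *For a.e. $t$, the identity*
$$\int D^2G(y)[\xi,\xi]\,\Pi_t(dy,d\xi)=\mathbb E\{D^2G(M_t)[U_t,U_t]\}\tag{3.3}$$
*holds for every $C^2$ function $G$ of finitely many coordinates in $\mathcal S_t$ with bounded Hessian.*

*Proof.* Fix $G$ and times $t_1<t_2$ preceding all its maturities. Itô's formula, with Taylor's integral remainder for the jumps, gives
$$\mathbb E'G(M'_{t_2})-\mathbb E'G(M'_{t_1})=\frac12\int_{t_1}^{t_2}\!\!\int D^2G(y)[\xi,\xi]\,d\Pi_t\,dt.$$
The stochastic integral has zero mean because $DG$ grows at most linearly and the martingales are square-integrable. Comparing with Itô's formula in the model, and using Lemma 3.2, we obtain (3.3) for a.e. $t$.

For given coordinates, the Hessians bounded by a given constant form a separable set under locally uniform convergence. By dominated convergence, the exceptional set of times can be chosen independently of $G$. ∎

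## 4 Portfolios with vanishing value

Fix $t\in(0,T)$ for which (3.3) holds. Let $\mu$ be the law of $(M_t(s))_{s\in\mathcal S_t}$, and regard functions of $r_t$ as functions of these coordinates.

A *portfolio* is a finite linear combination $\ell(y)=\sum_ic_iy(s_i)$ with $c_i\in\mathbb R$ and $s_i\in\mathcal S_t$. In the model, its value is $\ell(M_t)$ and its volatility is $\ell(U_t)$.

**Definition 4.1.** $\mathcal N_t$ is the set of $v\in L^2(\mu)$ for which there are portfolios $\ell_n$ with $\ell_n(M_t)\to0$ and $\ell_n(U_t)\to v$ in $L^2(\mu)$.

By (2.5), allowing all real maturities $s_i\ge t$ does not change $\mathcal N_t$. Weak convergence also suffices, since a linear subspace has the same weak and strong closure.

### 4.1 Uniqueness for the Dupire equation

**Theorem 4.2.** *Suppose that one of the following holds:*

*(a) $\sigma$ is deterministic and $M_t(s_*)\in\mathcal N_t$ for some $s_*\in[t,\infty]$;*

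*(b) $M_t(s)\in\mathcal N_t$ for all $s>t$.*

*Then there is $\theta\in L^2(\Pi_t)$ such that $\theta^2\Pi_t$ has marginal $\mu$ in the coordinates $(y(s))_{s\in\mathcal S_t}$, and*
$$\xi(s)=\theta\,U(t,y)(s)\qquad\Pi_t\text{-a.e., for all }s\in\mathcal S_t.$$

*Proof.* We drop the index $t$.

*Step 1: Two identities.* Applying (3.3) to functions of a single portfolio gives
$$\int f(\ell(y))\,\ell(\xi)^2\,d\Pi=\mathbb E\{f(\ell(M))\,\ell(U)^2\}\tag{4.1}$$
for bounded continuous $f$, and hence for bounded Borel $f$.

Let $v\in\mathcal N$, with portfolios $\ell_n$. By (4.1) with $f=1$, the sequence $\ell_n(\xi)$ is Cauchy in $L^2(\Pi)$. Call its limit $\hat v$. Since the variables $\ell_n(U)^2$ are uniformly integrable, (4.1) also gives, for every $\delta>0$,
$$\int 1_{\{|\ell_n(y)|>\delta\}}\,\ell_n(\xi)^2\,d\Pi=\mathbb E\{1_{\{|\ell_n(M)|>\delta\}}\,\ell_n(U)^2\}\to0.\tag{4.2}$$

Choose $\phi\in C_b^2(\mathbb R)$ with $\phi(z)=z$ for $|z|\le\delta$, $|\phi|\le2\delta$ and $|\phi'|\le1$. Let $g$ be a $C_b^2$ function of finitely many coordinates. For $G=\phi(\ell_n)g$ we have
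$$D^2G[\xi,\xi]=\phi''(\ell_n(y))\,\ell_n(\xi)^2g+2\phi'(\ell_n(y))\,\ell_n(\xi)\,Dg[\xi]+\phi(\ell_n(y))\,D^2g[\xi,\xi].$$
By (4.2), as $n\to\infty$ the first two terms converge in $L^1(\Pi)$ to $0$ and to $2\hat v\,Dg[\xi]$, respectively. The third has $L^1$ norm at most $C\delta$. The same argument applies to the right-hand side of (3.3). Letting $\delta\to0$ we find
$$\int\hat v\,Dg(y)[\xi]\,d\Pi=\mathbb E\{v\,Dg(M)[U]\}.\tag{4.3}$$

Next take a second element $v'\in\mathcal N$, with portfolios $\ell'_n$, and let $G=\phi(\ell_n)\phi(\ell'_n)g$. In its Hessian, the terms containing $\phi''$ tend to zero, and those containing an undifferentiated $\phi$ are $O(\delta)$. The remaining term yields
$$\int\hat v\,\hat v'\,g(y)\,d\Pi=\mathbb E\{v\,v'g(M)\}.\tag{4.4}$$
This is an equality of finite signed measures, so it extends to Borel $g$.

*Step 2: A projection.* Let $v_0=M(s_*)$ in case (a), and $v_0=M(T)=1$ in case (b). Taking a strictly positive version of $v_0$, set $\theta=\hat v_0/v_0(y)$. By (4.4), the measure $\theta^2\Pi$ has marginal $\mu$. Expanding $\int(\hat v-\theta v)^2d\Pi$ by means of (4.4) shows that $\hat v=\theta v$ for every $v\in\mathcal N$.

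Let $\theta\eta(s)$, with $\eta(s)\in L^2(\mu)$, be the orthogonal projection of $\xi(s)$ onto the closed subspace $\theta L^2(\mu)$ of $L^2(\Pi)$. By (4.1),
$$\|\eta(s)\|_2\le\|\xi(s)\|_{L^2(\Pi)}=\|U(s)\|_2,\qquad\|\eta(s)-\eta(\bar s)\|_2\le\|U(s)-U(\bar s)\|_2.\tag{4.5}$$
It suffices to prove that $\eta=U$, for then the projection has full norm and equals $\xi(s)$. In terms of $\eta$, (4.3) reads
$$\mathbb E\{v\,Dg(M)[\eta-U]\}=0,\qquad v\in\mathcal N.\tag{4.6}$$

*Step 3: Case (b).* Let $b$ be a smooth, compactly supported function of finitely many coordinates, including $y(s)$. Apply (4.6) with $(v,g)=(1,y(s)b)$ and with $(v,g)=(M(s),b)$, and subtract. We obtain $\mathbb E\{b(M)(\eta(s)-U(s))\}=0$. Such $b$ are dense in $L^2(\mu)$, so $\eta(s)=U(s)$.

*Step 4: Case (a).* By (2.5) and (4.5), $\eta$ extends continuously to $[t,\infty]$, and (4.6) extends to $C_b^2$ functions of $(M(s),M(s_*))$.

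First let $g$ be a primitive of an arbitrary $b\in C_c^\infty(\mathbb R)$, evaluated at $M(s_*)$, and take $v=M(s_*)$. Since $U(s_*)=\Gamma(s_*)M(s_*)$ with $\Gamma$ deterministic, we get $\mathbb E\{\eta(s_*)\mid M(s_*)\}=U(s_*)$. The norm bound in (4.5) forces $\eta(s_*)=U(s_*)$.

Now take $g(z,z_*)=\int_{-\infty}^zb(z',z_*)dz'$ with $b\in C_c^\infty(\mathbb R^2)$. The derivative in $z_*$ no longer contributes to (4.6). Hence $\mathbb E\{\eta(s)\mid M(s),M(s_*)\}=U(s)$, and (4.5) gives $\eta(s)=U(s)$. ∎

### 4.2 The dynamics of a calibrated market

**Proposition 4.3.** *Suppose that (a) or (b) of Theorem 4.2 holds for a.e. $t$. Then there is a continuous square-integrable martingale $N$, with $N_0=0$, such that for all $s$*
$$dM'_t(s)=M'_t(s)\Gamma(t,s,r'_t)\,dN_t,\qquad t\le s\wedge T.\tag{4.7}$$
*Moreover $M'_t(s)=M(t,s,r'_t)$ holds $d\langle N\rangle_t\,d\mathbb Q'$-a.e. on $[0,s\wedge T]$, and for every Borel $f\ge0$,*
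$$\mathbb E'\int_0^Tf(t,r'_t)\,d\langle N\rangle_t=\mathbb E\int_0^Tf(t,r_t)\,dt.\tag{4.8}$$

*Proof.* We first exclude jumps. Fix a time $t$ to which Theorem 4.2 applies. Along a subsequence of the portfolios associated with $v_0$, the set
$$E=\{y:\ \ell_n(y)\to0,\ \ \ell_n(U(t,y))\to v_0(y)>0\}$$
has full $\mu$-measure. By (3.2) and Theorem 4.2, for $\Lambda_t$-a.e. $(y,\xi)$ and a.e. $\vartheta\in(0,1)$, the point $y+\vartheta\xi$ lies in $E$ and $\xi$ is a nonzero multiple of $U(t,y+\vartheta\xi)$. The first property, used for two values of $\vartheta$, gives $\ell_n(\xi)\to0$. The second gives $\ell_n(\xi)$ a nonzero limit. Hence $\Lambda_t=0$, and $M'(s)$ is continuous for every $s\in\mathcal S$.

Write $U'_t=U(t,M'_t)$. By Theorem 4.2, the law $\mathcal G_{\mathbf a_t}$ is carried by $\mathbb RU'_t$, $dJ\,d\mathbb Q'$-a.e. Thus $\mathbf a_t=\alpha_tU'_t\otimes U'_t$ for a scalar $\alpha_t$, and $U'_t\ne0$ because $\mathbf a_t\neq0$. In particular $(t,M'_t)$ is admissible. Let $s_t$ be the first maturity, in a fixed enumeration of $\mathcal S$, with $U'_t(s_t)\ne0$. Set
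$$N=\sum_{s\in\mathcal S}\int_0^\cdot 1_{\{s_t=s\}}\,U'_t(s)^{-1}dM'_t(s).$$
Since $\alpha_t=\int\theta^2d\mathcal G_{\mathbf a_t}$, the marginal property of $\theta^2\Pi_t$ gives (4.8) with $\alpha\,dJ$ in place of $d\langle N\rangle$. So $N$ is well defined and square-integrable, and $d\langle N\rangle=\alpha\,dJ$. The martingale $M'(s)-\int U'(s)dN$ has zero quadratic variation, which proves (4.7) for $s\in\mathcal S$.

For real $s$, take rationals $s_j\downarrow s$. By (2.5), Lemma 3.2 and Doob's inequality, $M'(s_j)\to M'(s)$ uniformly on $[0,s\wedge T]$, a.s. along a subsequence. Hence $M'_t(s)=M(t,s,r'_t)$ whenever $(t,M'_t)$ is admissible. The stochastic integrals converge by (4.8) and (2.5). ∎

Identity (4.8) fixes the speed of $N$ only on average, given the current curve. We shall also need to fix it path by path.

## 5 Spreads of high order

In this section we assume (NA) or (SD). Under (NA) we put $\sigma_0=\sigma$ and $\sigma_1=0$. Let $\Sigma(x)=\int_0^x\sigma_0$.

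### 5.1 Some estimates on divided differences

For a function $\phi$ on $\mathbb R_+$, set $\|\phi\|_*=\sup_{x\ge0}\|\phi\|_{L^2(x,x+1)}$ and
$$D^j_\varepsilon\phi(x)=\frac1{j!\,\varepsilon^j}\sum_{i=0}^j(-1)^{j-i}\binom ji\phi(x+i\varepsilon).$$
When applied to $M$ or $\Gamma$, these operators act on the maturity $s$. For any bilinear product we have Leibniz's rule
$$D^m_\varepsilon(\phi\psi)(x)=\sum_{j=0}^mD^j_\varepsilon\phi(x)\,D^{m-j}_\varepsilon\psi(x+j\varepsilon).\tag{5.1}$$

Let $a_j=\|\Sigma^{(j)}\|_*/j!$, with $a_j=\infty$ if this distributional derivative is not locally square-integrable. The numbers $a_0,a_1,a_2$ are finite. The function $D_\varepsilon^j\Sigma$ is an average of translates of $\Sigma^{(j)}/j!$, and it converges to $\Sigma^{(j)}/j!$ in distributions. Hence $\|D^j_\varepsilon\Sigma\|_*\le a_j$, with convergence to $a_j$ as $\varepsilon\to0$. Sobolev's inequality on unit intervals gives
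$$\sup|D^j_\varepsilon\Sigma|^2\le\sup|\Sigma^{(j)}/j!|^2\le a_j^2+2(j+1)a_ja_{j+1}.\tag{5.2}$$

Put $\pi_j=(j+1)^{-2}$, and note that $\sum_{i=0}^j\pi_i\pi_{j-i}\le C\pi_j$. For each $n\ge1$, let $m=m_n$ be the first index $m\ge3$ with $a_m>n^{m-1}\pi_m$. Such an index exists, since otherwise (5.2) would make $\sigma_0$ uniformly analytic. Under (SD) we have $a_3=\infty$, so $m=3$.

Choose $\varepsilon=\varepsilon_n\le1/(mn)$ so small that $c_n:=\|D^m_\varepsilon\Sigma\|_*>n^{m-1}\pi_m$. By the choice of $m$,
$$a_j\le Cn^{j-1}\pi_j,\qquad1\le j<m,\tag{5.3}$$
where, here and below, $C$ does not depend on $n$. Define
$$\lambda_n=c_n^{-1}D^{m}_{\varepsilon},\qquad\kappa_n=\lambda_n\Sigma.$$
Then $\|\kappa_n\|_*=1$. We extend $\kappa_n$ by zero to the negative half-line.

**Lemma 5.1.** *(i) For every sequence $x_n\ge0$, the functions $\kappa_n(x_n+\cdot)$ converge weakly to zero in $L^2$ of each bounded interval.*

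*(ii) There are deterministic functions $e_n$ with $\|e_n\|_*\to0$ such that, for all $u\le s\wedge T$,*
$$|\lambda_n\Gamma_u(s)+\kappa_n(s-u)|+\big|\tfrac12\lambda_n(\Gamma_u^2)(s)+\Gamma_u(s)\kappa_n(s-u)\big|\le e_n(s-u).$$

*Proof.* (i) On $\mathbb R_+$, the function $\kappa_n$ is the derivative of $x\mapsto(c_nm\varepsilon)^{-1}\int_x^{x+\varepsilon}D_\varepsilon^{m-1}\Sigma$. By (5.3), this primitive has $\|\cdot\|_*$-norm at most $C/n$. Along any subsequence with $x_n\to x_*\in[0,\infty]$, integrate by parts against test functions vanishing near $-x_*$. These are dense, and the sequence is bounded in $L^2$.

(ii) For $j\geq 1$ we have $D^j_\varepsilon\Gamma_u(s)=-D^j_\varepsilon\Sigma(s-u)$ under (NA). Under (SD) the same holds, for $1\le j\le3$, up to a bounded error. As $c_n\to\infty$ under (SD), the first term is controlled in both cases.

For the second term, (5.1) gives
$$D_\varepsilon^m(\Gamma_u^2)(s)=\big(\Gamma_u(s)+\Gamma_u(s+m\varepsilon)\big)D_\varepsilon^m\Gamma_u(s)+\sum_{j=1}^{m-1}D_\varepsilon^j\Gamma_u(s)\,D_\varepsilon^{m-j}\Gamma_u(s+j\varepsilon).$$
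Since $|\Gamma_u(s+m\varepsilon)-\Gamma_u(s)|\le C/n$, it remains to show that the sum is small compared with $c_n$.

Under (NA), bound the factor of lower order $i\le m/2$ in the supremum norm. Since $i+1<m$, (5.2) and (5.3) give the bound $Cn^{i-1/2}(i+1)^{-3/2}$. The other factor has $\|\cdot\|_*$-norm at most $Cn^{m-i-1}\pi_m$. Thus the sum has norm at most $Cn^{m-3/2}\pi_m\le Cn^{-1/2}c_n$.

Under (SD), the sum is at most $C(1+|D^2_\varepsilon\Sigma(s-u)|+|D^2_\varepsilon\Sigma(s+\varepsilon-u)|)$. This has bounded norm, while $c_n\to\infty$. ∎

### 5.2 Construction of the portfolios

**Proposition 5.2.** *For every $t\in(0,T)$, (SD) implies condition (b) of Theorem 4.2, and (NA) implies condition (a).*

*Proof. Step 1: Case (SD).* Consider the butterfly spread $Z_u=D^2_\varepsilon M_u(s)$. By (5.1), its volatility is
$$\Gamma_u(s)Z_u+D^1_\varepsilon\Gamma_u(s)\,D^1_\varepsilon M_u(s+\varepsilon)-\big(D^2_\varepsilon\Sigma(s-u)+O(1)\big)M_u(s+2\varepsilon).$$
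The middle term is bounded in $L^2$ by (2.5), and $\|D^2_\varepsilon\Sigma\|_*\le a_2$. Gronwall's lemma gives $\|Z_t\|_2\le C$, uniformly in $s$ and $\varepsilon$.

Fix $\bar s>t$. Since $\sigma_0$ is not Lipschitz near $\bar s-t$, there are $s_k\to\bar s$ and $\delta_k\to0$ with $|D^2_{\delta_k}\Sigma(s_k-t)|\to\infty$. Divide the corresponding spreads by $-D^2_{\delta_k}\Sigma(s_k-t)$. At time $t$ their values tend to $0$ and their volatilities tend to $M_t(\bar s)$.

*Step 2: An estimate under (NA).* Here $M_u(s)=\sum_kI_k(\gamma(s)^{\otimes k})/k!$, where $I_k$ is the multiple Wiener integral and $\gamma(s)=\Gamma_\cdot(s)\in L^2(0,u)$. Let $1\le i<m$. Apply (5.1) repeatedly to the tensor power. In each resulting term at least one factor has positive order, so (5.3) gives
$$\|D^i_\varepsilon(\gamma^{\otimes k})\|\le C^kn^{i-1}\sum_{i_1+\dots+i_k=i}\pi_{i_1}\cdots\pi_{i_k}\le C^kn^{i-1}\pi_i.$$
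Since $\|I_k(f)\|_2\le\sqrt{k!}\,\|f\|$, summing over $k$ yields
$$\|D^i_\varepsilon M_u(s)\|_2\le Cn^{i-1}\pi_i,\qquad1\le i<m.\tag{5.4}$$

By (5.1), the spread $Z_u=-\lambda_nM_u(s)$ has volatility
$$\Gamma_u(s)Z_u+\kappa_n(s-u)M_u(s+m\varepsilon)+R_u,\tag{5.5}$$
where $R_u=c_n^{-1}\sum_{j=1}^{m-1}D_\varepsilon^j\Sigma(s-u)\,D_\varepsilon^{m-j}M_u(s+j\varepsilon)$. By (5.4) we have $\|R_u\|_2\le\tilde e_n(s-u)$, with
$$\tilde e_n=Cc_n^{-1}\sum_{j=1}^{m-1}n^{m-j-1}\pi_{m-j}\,|D^j_\varepsilon\Sigma|.$$
By (5.3), $\|\tilde e_n\|_*\le\delta_n:=C/n$.

*Step 3: Choice of the maturity under (NA).* On some unit interval we have $\int\kappa_n^2\ge1/2$. That interval contains a point $x_n$ with
$$\kappa_n(x_n)^2\ge\frac14+\frac{\tilde e_n(x_n)^2}{4\delta_n^2}.$$
Put $s_n=t+x_n$ and pass to a subsequence with $s_n\to s_*\in[t,\infty]$. Let $Z^n_u=-\lambda_nM_u(s_n)/\kappa_n(x_n)$.

By (5.5) and Gronwall's lemma, $Z^n_u$ is bounded in $L^2$ for $u\le t$. By (2.5) we may therefore write
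$$dZ^n_u=(\Gamma_u(s_*)Z^n_u+\varphi^n_u)\,dW_u,\qquad Z^n_0=0,$$
where $\varphi^n_u-\kappa_n(s_n-u)M_u(s_*)/\kappa_n(x_n)\to0$ in $L^2([0,t]\times\Omega)$. Lemma 5.1(i) shows that $\varphi^n\to0$ weakly. The map $\varphi^n\mapsto Z^n_t$ is a fixed bounded linear operator, so $Z^n_t\to0$ weakly.

By (5.5), the volatility of $Z^n$ at time $t$ is
$$\Gamma_t(s_n)Z^n_t+M_t(s_n+m\varepsilon)+R_t/\kappa_n(x_n).$$
The last term has norm at most $2\delta_n$. Hence this volatility converges weakly to $M_t(s_*)$. ∎

### 5.3 Identification of the noise

**Proposition 5.3.** *The martingale $N$ of Proposition 4.3 is an $(\mathcal F'_t)$-Brownian motion.*

*Proof.* We construct functions of the current curve that measure accumulated quadratic variation.

*Step 1: Choice of a subsequence.* Choose integers $x_n\ge0$ with $\int_{x_n}^{x_n+1}\kappa_n^2\ge1/4$. After passing to a subsequence, either $x_n$ is constant or $T\le x_n\to\infty$. Call the limit $x_*$, and set $k_n=\kappa_n(x_n+\cdot)$. By Lemma 5.1(i), after passing to a further subsequence and relabelling,
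$$\Big|\int_Ik_nk_l\Big|\le2^{-n}\qquad\text{for all }l<n\text{ and all intervals }I\subset[-T,T+1].\tag{5.6}$$

Fix $z\in[0,T+1]$. The time $t_z=(x_n+z)\wedge T$ does not depend on $n$. For $t\le t_z$ define
$$Y^n_t=-\lambda_n(\log M_t)(x_n+z),\qquad E^L_t=\frac1L\sum_{n\le L}(Y^n_t)^2,\qquad\psi_L=\frac1L\sum_{n\le L}k_n^2.$$

*Step 2: Computation in the model.* We have $dY^n=\beta^ndW+q^ndu$, where $\beta^n_u=-\lambda_n\Gamma_u(x_n+z)$ and $q_u^n=\frac12\lambda_n(\Gamma_u^2)(x_n+z)$. By Lemma 5.1(ii), both
$$|\beta^n_u-k_n(z-u)|\qquad\text{and}\qquad|q^n_u+\Gamma_u(x_*+z)\,k_n(z-u)|$$
are bounded by deterministic functions tending to zero in $L^2(0,t_z)$. By weak convergence, $\int_0^t\Gamma_u(x_*+z)k_n(z-u)du\to0$ on every path, boundedly and uniformly in $t$. Consequently $\sup_t\|Y^n_t-\bar Y^n_t\|_2\to0$, where $\bar Y^n_t=\int_0^tk_n(z-u)dW_u$. Furthermore, by (5.6),
$$\mathbb E\int_0^{t_z}\Big(\frac1L\sum_{n\le L}k_n(z-u)\bar Y^n_u\Big)^2du=\frac1{2L^2}\sum_{n,l\le L}\Big(\int_0^{t_z}(k_nk_l)(z-u)\,du\Big)^2\to0.$$

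Itô's formula gives
$$dE^L_u=P^L_u\,dW_u+\big(\psi_L(z-u)+Q^L_u\big)du,\qquad E^L_0=0,\tag{5.7}$$
where
$$P^L_u=\frac2L\sum_{n\le L}Y^n_u\beta^n_u,\qquad Q^L_u=\frac1L\sum_{n\le L}\big((\beta^n_u)^2-k_n(z-u)^2+2Y^n_uq^n_u\big).$$
The preceding estimates show that $P^L\to0$ in $L^2(du\,d\mathbb Q)$ and $Q^L\to0$ in $L^1(du\,d\mathbb Q)$. Hence
$$\sup_{t\le t_z}\mathbb E\Big|E^L_t-\int_0^t\psi_L(z-u)\,du\Big|\to0.\tag{5.8}$$

*Step 3: Transfer to the market.* The quantities $E^L,P^L,Q^L$ are functions of time and of the current curve. By (4.7), formula (5.7) holds in the market, with $dN$ and $d\langle N\rangle$ in place of $dW$ and $du$. By (4.8), the terms involving $P^L$ and $Q^L$ still tend to zero. By Lemma 3.2, (5.8) also holds in the market. Setting $O_t=\langle N\rangle_t-t$, we obtain
$$\sup_{t\le T}\mathbb E'\Big|\int_0^t\psi_L(z-u)\,dO_u\Big|\to0.$$
Here we used that $\psi_L(z-u)=0$ for $t_z<u\le T$. By (4.8), the supremum is bounded uniformly in $z$ and $L$.

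Integrating over $z\in[0,T+1]$ gives $\sup_t\mathbb E'|H^L_t|\to0$, where
$$H^L_t=\int_0^t\omega_L\,dO,\qquad\omega_L(u)=\int_{-u}^{T+1-u}\psi_L(x)\,dx.$$
On $[0,T]$ the functions $\omega_L$ are continuous, at least $1/4$, and of uniformly bounded variation. Since
$$O_t=\frac{H^L_t}{\omega_L(t)}-\int_0^tH^L\,d(1/\omega_L),$$
letting $L\to\infty$ gives $O_t=0$. Lévy's characterization completes the proof. ∎

## 6 Rigidity and the price of the American Bond option

**Theorem 6.1.** *Under Assumptions 2.1 and 2.2, the HJM model is rigid for every initial curve $h\in\mathcal H_w$ and every $T>0$.*

*Proof.* Under (NA) or (SD), Proposition 5.2 allows us to apply Proposition 4.3. The conclusion then follows from Proposition 5.3 and Lemma 3.3. The case (QE) needs a different argument, given in Appendix A. ∎

**Corollary 6.2.** *Under the same assumptions, the American Put has price $V$ in every calibrated market, where the holder may use any $(\mathcal F'_t)$-stopping time. The optimal exercise rule of [6] remains optimal. More generally, every American claim whose payoff is a nonnegative continuous process adapted to the forward curve has the same price in all calibrated markets.*

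*Proof.* By Theorem 6.1, the market is driven by an $(\mathcal F'_t)$-Brownian motion $W'$. The supremum over stopping times of the filtration of $W'$ is the model price. If it is infinite, there is nothing more to prove.

Otherwise, consider the Snell envelope, in the filtration of $W'$, of the payoff divided by $B'(\cdot,T)$. It remains a supermartingale for $(\mathcal F'_t)$, because the increments of $W'$ after $t$ are independent of $\mathcal F'_t$. By optional sampling, no $(\mathcal F'_t)$-stopping time does better. ∎

The next result shows that the term $\sigma_0$ in (SD) cannot be dropped.

**Theorem 6.3.** *Let $T=4$ and $K=1/2$. There are an initial curve and a volatility satisfying Assumption 2.1, with each derivative of $x\mapsto\sigma(g)(x)$ bounded uniformly in $(g,x)$, for which some calibrated market prices the American Put strictly above $V$. The bond prices of that market are continuous.*

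*Proof.* See Appendix B. ∎

**Remark 6.4.** Theorem 6.1 concerns one-factor reference models, and it uses exact prices for a continuum of expiries, strikes and maturities. It gives no error bound for approximate calibration. Indeed, by Remark 2.3, the non-rigid volatility of Theorem 6.3 is a uniform limit of rigid ones. We do not know whether every one-factor Gaussian model is rigid. For instance, our results do not cover $\sigma(x)=(1+x)^{-2}$.

## Appendix

## A Proof of Theorem 6.1 for quasi-exponential volatilities

Let $\mathcal V$ be the span of the translates of $\sigma$. Its complexification is spanned by the monomials $z^ke^{\nu z}$, $0\le k\le k_\nu$, for finitely many exponents $\nu$. These have negative real part, since $\sigma(\infty)=0$. Set $\mathcal U=\{\zeta\in\mathcal V+\mathbb R:\zeta(T)=0\}$.

The function $\Gamma_t(z)=\int_{z-t}^{T-t}\sigma$ is entire, belongs to $\mathcal U$, and contains each monomial $z^{k_\nu}e^{\nu z}$ with nonzero coefficient. Call $t$ *regular* if $\Gamma_t(\infty)\ne0$ and all complex zeros of $\Gamma_t$ are simple. A primitive of $\sigma$ has countably many critical values, so all but countably many $t$ are regular.

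*Step 1: If $t$ is regular and $\zeta\in\mathcal V+\mathbb R$ vanishes at all zeros of $\Gamma_t$, then $\zeta\in\mathbb R\Gamma_t$.*

By Hadamard's factorization, $\zeta/\Gamma_t$ is entire of order at most one. Along all but finitely many rays from the origin, a single monomial of $\Gamma_t$, possibly the constant one, dominates every other monomial of $\mathcal V+\mathbb R$. The quotient is bounded on these rays. It is therefore constant, by the Phragmén-Lindelöf and Liouville theorems.

*Step 2: Complex maturities.* In the model, $\log M_t+\frac12\int_0^t\Gamma_u^2du=\int_0^t\Gamma_udW_u$ belongs to $\mathcal U$. An element of $\mathcal U$ is determined by its values at finitely many suitable maturities beyond $T$. By Lemma 3.2, the market therefore carries a $\mathcal U$-valued semimartingale $X$, with $X_0=0$, such that
$$M'_t(z)=\exp\Big(X_t(z)-\frac12\int_0^t\Gamma_u(z)^2du\Big)$$
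for real $z\ge t$. Use this formula to define $M'_t(z)$ for all $z\in\mathbb C$.

Since $X_t$ is Gaussian, $z\mapsto M'_t(z)$ is entire with values in $L^2$. By analytic continuation from $z>T$, each $M'(z)$ is a martingale on $[0,T]$. Moreover
$$\mathbb E'|M'_t(z)|^2=\exp\int_0^t|\Gamma_u(z)|^2du.$$
In particular $X$ a.s. does not jump at a given time, so the non-regular times may be ignored.

Let $(b_t,c_t,\mathsf F_t)$ be the differential characteristics of $X$ with respect to a predictable increasing process $A$ such that $dt=\varrho_t\,dA_t$ (cf. [18], Chapter II). Computing the expected quadratic variation of $M'(z)$ gives, for Borel $I\subset[0,T]$,
$$\mathbb E'\int_I|M'_{t-}(z)|^2\Big(c_t(z,\bar z)+\int|e^{\zeta(z)}-1|^2\,\mathsf F_t(d\zeta)\Big)dA_t=\int_I|\Gamma_t(z)|^2\,\mathbb E'|M'_t(z)|^2dt.$$
The identity remains true when $z$ is a step function of $t$. At regular times the zeros of $\Gamma_t$ are covered by countably many bounded continuous local branches. Approximate each branch by step functions and apply Fatou's lemma. We conclude that, $dA\,d\mathbb Q'$-a.e.,
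$$c_t(z,\bar z)=0\quad\text{and}\quad e^{\zeta(z)}=1\ \text{ for }\mathsf F_t\text{-a.e. }\zeta,\qquad\text{at every zero }z\text{ of }\Gamma_t.\tag{A.1}$$

*Step 3: The direction of the noise.* Write $c_t=\sum_i\zeta_i\otimes\zeta_i$ with $\zeta_i\in\mathcal U$. By (A.1) and Step 1, $c_t=\alpha_t\Gamma_t\otimes\Gamma_t$ for some $\alpha_t\geq0$.

To treat the jumps, note that for every rational $T'<T$ the market is also calibrated with horizon and numeraire $T'$, under an equivalent measure. Applying (A.1) to each of these horizons shows that $\mathsf F_t$-a.e. $\zeta$ satisfies
$$\zeta(z)-\zeta(T')\in2\pi i\mathbb Z\qquad\text{whenever }T'\in(t,T)\text{ is rational and }\Gamma_t(z)=\Gamma_t(T').$$
Let $z_0$ be a zero of $\Gamma_t$. Since it is simple, there is a holomorphic function $z(\cdot)$ near $T$ with $z(T)=z_0$ and $\Gamma_t(z(T'))=\Gamma_t(T')$. By continuity, $\zeta(z(T'))-\zeta(T')$ is constant for real $T'\le T$ near $T$.

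Differentiating in $T'$ shows that $\chi=\Gamma_t'(T)\zeta'-\zeta'(T)\Gamma'_t$ vanishes at $z_0$, where primes on $\Gamma_t$ and $\zeta$ denote derivatives in maturity. By Step 1, $\chi\in\mathbb R\Gamma_t$. But $\chi(\infty)=0\ne\Gamma_t(\infty)$, so $\chi=0$. As $T$ is a simple zero of $\Gamma_t$ and $\zeta(T)=0$, it follows that $\zeta\in\mathbb R\Gamma_t$. Thus $\mathsf F_t$ is the image, under $x\mapsto x\Gamma_t$, of a Lévy measure $\mathsf F^0_t$ on $\mathbb R$.

*Step 4: Conclusion.* By Itô's formula, the martingale property of $M'(z)$ gives
$$b_t(z)+\Phi_t(\Gamma_t(z))=\tfrac12\varrho_t\Gamma_t(z)^2,$$
where
$$\Phi_t(v)=\tfrac12\alpha_tv^2+\int\big(e^{vx}-1-vx1_{\{\|x\Gamma_t\|\le1\}}\big)\mathsf F^0_t(dx).$$
This holds $dA\,d\mathbb Q'$-a.e., with an absolutely convergent integral, for all $z$ in a countable dense subset of $\mathbb C$. The corresponding values $\Gamma_t(z)$ are dense in $\mathbb C$. So $\Phi_t$ is entire, and the identity holds for all $z$.

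In particular $b_t$ vanishes at the zeros of $\Gamma_t$, so $b_t=\beta_t\Gamma_t$ by Step 1. Then $\beta_tv+\Phi_t(v)=\frac12\varrho_tv^2$ for all $v$. The fourth derivative at zero gives $\mathsf F^0_t=0$, and hence $\alpha_t=\varrho_t$ and $\beta_t=0$.

Thus $X$ is a continuous local martingale with $d\langle X\rangle_t=\Gamma_t\otimes\Gamma_t\,dt$. Since $\Gamma_t\ne0$, we have $X=\int\Gamma\,dW'$ for an $(\mathcal F'_t)$-Brownian motion $W'$, and Lemma 3.3 applies. ∎

## B Proof of Theorem 6.3

We combine a rational model of the type in [12] with a mixture construction, as in [16].

*Step 1: The model.* Let $\varsigma\ge0$ be smooth and positive exactly on $(0,1)\cup(2,3)$, with $\int_2^3\varsigma^2=1$. Under an auxiliary probability $\mathbb P_0$, with expectation $\mathbb E_0$ and Brownian motion $W^0$, let $dX_t=\varsigma(t)X_t\,dW^0_t$ and $X_0=1$. Let $\mathsf C(v,k)$ be the Black-Scholes call price with unit spot, zero rate, total variance $v$ and strike $k$. Put $c=\mathsf C(1,1)$.

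Take a smooth $\chi$ supported in $(-\frac12,\frac12)$, with $0\le\chi\le\chi(0)=1$. Choose smooth positive functions $a,b$ on $\mathbb R_+$ such that, on $[0,4]$,
$$a(s)=2+2(1+c)\chi(s-\tfrac32),\qquad b(s)=2+2\chi(s-\tfrac32)+4\chi(s-\tfrac72).$$
Require also that $a=b=e^{-s^2/2}$ on $[5,9]$, that $a=1$ and $b=e^{10-s}$ on $[10,14]$, and that $a=b=1$ on $[15,\infty)$. Define
$$B(t,s)=\frac{a(s)+b(s)X_t}{a(t)+b(t)X_t},\qquad\mathbb Q=\frac{1+X_4}2\,\mathbb P_0.\tag{B.1}$$
The ratios $B(\cdot,s)/B(\cdot,4)$ are $\mathbb Q$-martingales.

The forward curve satisfies $r_t(5)=t+5$ and $r_t(10)=X_t/(e^t+X_t)$. Its volatility is $\Theta(t,r_t(10))$, where
$$\Theta(t,y)(x)=-\varsigma(t)\,\partial_x\frac{b(t+x)e^ty}{a(t+x)(1-y)+b(t+x)e^ty}.$$
This function is smooth on $[0,4]\times[0,1]\times\mathbb R_+$ and vanishes for $x\ge15$. Define $\sigma(g)$ by evaluating $\Theta$ at the projection of $(g(5)-5,\,g(10))$ onto $[0,4]\times[0,1]$. Then $\sigma$ has the required regularity. By the argument of Lemma 3.3, (B.1) is the HJM model with this volatility.

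*Step 2: Its American price.* The price of the Put is
$$\tfrac14\sup_\tau\mathbb E_0\big\{\big[a(\tau)/2-2+(b(\tau)/2-2)X_\tau\big]^+\big\}.$$
The payoff in this expression vanishes outside $[1,2]\cup[3,4]$, and $X$ is constant on each of these two intervals. Its maxima on them are $c$ and $[X_3-1]^+$, attained at times $3/2$ and $7/2$. Therefore
$$V=\tfrac14\,\mathbb E_0\max\{c,\ X_1\mathsf C(1,1/X_1)\}.$$

*Step 3: A second calibrated market.* Take $\phi\in C_c^\infty((0,\infty)^2)$ with $\phi(1,1)>0$, and put $\mathsf C^\pm=\mathsf C\pm\delta\phi$. For small $\delta>0$, the local variances $q^\pm=2\partial_v\mathsf C^\pm/\partial_k^2\mathsf C^\pm$ are smooth and positive, and they equal $k^2$ outside the support of $\phi$.

Let $G^\pm$ be driftless diffusions started at $1$, with local variances $q^\pm$, independent of $X$. They are positive martingales with call prices $\mathsf C^\pm$. Indeed, their densities and $\partial^2_k\mathsf C^\pm$ agree for small $v$ and solve the same forward equation, which is uniformly parabolic in $\log k$.

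Reveal an independent fair sign at time zero. Set $X'_t=X_t$ for $t\le2$, and $X'_t=X_2\,G^\pm(\int_2^t\varsigma^2)$ afterwards, according to that sign. Then $X'$ is a continuous martingale with the same marginals as $X$. So (B.1), with $X'$ in place of $X$, defines a calibrated market.

In this market, choosing optimally between exercise at $3/2$ and at $7/2$ gives the value
$$\tfrac18\sum_\pm\mathbb E_0\max\{c,\ X_1\mathsf C^\pm(1,1/X_1)\}.$$
By convexity this is at least $V$. The inequality is strict, because for $X_1$ near $1$ the two continuation values lie on opposite sides of $c$. ∎
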